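# Optimal Finite Preference Sets for Deterministic Pareto-Optimal Policy Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that balances several objectives can store all of its trade-offs in one value function indexed by a preference. Joshi, Lauffer and Seshia showed that a Chebyshev Bellman operator of this kind covers the deterministic Pareto frontier of a Multi-Objective Markov Decision Process (MOMDP). Their guarantee uses a continuum of preferences, whereas an implementation has finitely many. We determine how many are needed. Consider $d$ objectives, effective horizon $H$, returns normalized to $[0,1]$, and a small error $\epsilon\le 1/H$. The Chebyshev operator needs $\Theta((H/\epsilon)^{d-1})$ preferences, even when their directions are placed optimally. Replacing its minimum by a soft minimum lowers this to $O((\sqrt H/\epsilon)^{d-1})$, and we prove that no family of scalarizations does better. For long horizons the difference becomes qualitative. Every finite set of Chebyshev preferences has a constant worst-case error as the discount factor tends to one. In contrast, one set of $\tilde O(\epsilon^{-2(d-1)})$ smooth and linear preferences has error at most $\epsilon$ for every MOMDP and every discount factor.

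## 1 Introduction

Controllers for robots, networks and circuits are judged by several competing criteria, and the right compromise is often chosen only after planning is complete. Multi-objective reinforcement learning therefore aims to cover the whole Pareto frontier. When policies must be deterministic, this frontier is generally non-convex, and weighted sums of the objectives miss parts of it.

Joshi et al. (2026) address this with a Bellman operator that stores one value vector per state, action and preference. Each backup keeps the continuation with the best Chebyshev score. Their coverage proof aligns a preference exactly with the continuation to be preserved, so it requires every direction to be available. With finitely many preferences, each backup discards some trade-offs, and later backups inherit the loss.

We ask how many preferences such an operator needs, and whether Chebyshev scalarization is the best way to spend them. The table gives our answers for small $\epsilon$. The condition $\epsilon\le1/H$ means that the error in the unnormalized return is at most one step's maximum reward.

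| Preferences allowed | Error $\epsilon\le 1/H$ | Error $\epsilon$ for all discount factors at once |
|---|---|---|
| Chebyshev | $\Theta\big((H/\epsilon)^{d-1}\big)$ | no finite set suffices |
| Arbitrary | $\Theta\big((\sqrt H/\epsilon)^{d-1}\big)$ | $\tilde O(\epsilon^{-2(d-1)})$ and $\Omega(\epsilon^{-3(d-1)/2})$ |

We make three **main contributions**:

1. We show that smooth Chebyshev preferences on a grid of spacing $\delta$ lose only a second-order term per backup. The total error is $O(\sqrt H\,\delta)$ rather than $O(H\delta)$.
2. We construct a finite preference set whose accuracy is independent of the horizon and of the numbers of states and actions.
3. We prove lower bounds that are tight for $\epsilon\le1/H$. One applies to arbitrary scalarizations, including discontinuous and non-monotone ones. A stronger one applies to Chebyshev scalarization.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 introduces the smooth preferences and their alignment principle. Sections 5 and 6 give the upper and lower bounds, Section 7 extracts policies, and Section 8 lists open questions. The appendices contain the full proofs.

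## 2 Related Work

Our question lies between three lines of work: *preference-conditioned operators*, *explicit sets with rounding*, and *smooth scalarization*.

**Preference-Conditioned Operators.** Linear preferences commute with the Bellman update, so their errors do not compound, but they recover only the convex part of the frontier (Barrett & Narayanan, 2008; Yang et al., 2019). Chebyshev scalarization reaches every Pareto-optimal point (Bowman, 1976). The closest work is Joshi et al. (2026), whose operator, optimistic initialization and policy unrolling we adopt. They do not analyze finite preference sets.

**Explicit Sets with Rounding.** A single frontier can be approximated by $O(\epsilon^{-(d-1)})$ points, by the grid argument of Papadimitriou & Yannakakis (2000). Set-valued value iteration (White, 1982) must approximate repeatedly. Mandow et al. (2020) round after every backup, and rounding also underlies approximation schemes for multi-objective shortest paths (Tsaggouris & Zaroliagis, 2009) and constrained MDPs (McMahan, 2025). Adding one rounding error per step leads to $(H/\epsilon)^{d-1}$ vectors per state. This is the best previous bound we know of for pruned value iteration on general MOMDPs. Faster bicriteria shortest-path algorithms exploit the structure of the input graph (Ashvinkumar et al., 2025). Our improvement changes only the scalarization.

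**Smooth Scalarization.** Lin et al. (2024) smooth the Chebyshev objective with log-sum-exp to make it easier to optimize. Qiu et al. (2024) and Kubo et al. (2026) use this objective to learn randomized policies. We use a reference-point version of the same function to control error propagation.

Several of our tools have classical precedents. Second-order discretization error drives the approximation of convex bodies by Dudley (1974). Our horizon-free rate is analogous to the square-root rate of Crandall & Lions (1984) for monotone difference schemes, and its proof uses the variance argument for the Shapley–Folkman theorem (Cassels, 1975). Our lower bounds use an exponential potential in the style of Erdős & Selfridge (1973).

## 3 Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** An MOMDP consists of finite sets $S$ and $A$ of states and actions, a transition kernel $P$, an initial state $s_0$, a discount factor $\gamma\in[\frac12,1)$, and a reward $R:S\times A\to[0,1]^d$ with $d\ge2$.

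**Notation.** Let $h=1-\gamma$, $H=1/h$ and $k=d-1$. Policies are deterministic and may depend on the history. The normalized value of taking $a$ in $s$ and then following $\pi$ is
$$Q^\pi(s,a)=h\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big]\in[0,1]^d,$$
and $V^\pi(s)=Q^\pi(s,\pi(s))$. We write $\preceq$ for the componentwise order, $x\prec y$ if $x\preceq y$ and $x\ne y$, and $\mathbf 1$ for the all-ones vector. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $d$.

A backup uses a scalarization only to compare vectors, so we take the comparison itself as the basic object.

**Definition 3.2 (Preference).** A *preference* $w$ is a total order on $[0,1]^d$ that is Borel as a relation. We write $\operatorname{top}_wX$ for the highest element of a finite set $X$.

Every Borel scalarization defines a preference once ties are broken by a fixed Borel rule, for example by norm and then lexicographically. A *linear* preference comes from $x\mapsto\nu\cdot x$. A *Chebyshev* preference with nonzero direction $\nu\succeq0$ comes from
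$$O_\nu(x)=\min_{i:\nu_i>0}x_i/\nu_i=\max\{\alpha:\alpha\nu\preceq x\}.$$
Our results hold for all such tie-breaking rules.

**Definition 3.3 (Bellman Operator on a Finite Preference Set).** For a finite set $W$ of preferences, let $Q_0(s,a,w)=\mathbf 1$ and
$$Q_{n+1}(s,a,w)=hR(s,a)+\gamma\operatorname{top}_w\Big\{\sum_{s'}P(s'\mid s,a)\,Q_n(s',a_{s'},w_{s'}):\ a_{s'}\in A,\ w_{s'}\in W\Big\}.$$
The vectors in braces are the *candidates*. The vectors $Q_n(s,a,w)$, $w\in W$, are the *entries* of $Q_n$ at $(s,a)$.

With all Chebyshev directions in place of $W$, this is the operator of Joshi et al. (2026), up to normalization. They prove that every policy value is then dominated by an entry. A finite set can lose this property in one backup.

**Example 3.4.** Take the Chebyshev directions $(3,2)$ and $(2,3)$, and the candidates $(0.50,0.50)$, $(0.51,0.35)$ and $(0.35,0.51)$. Both preferences reject the first candidate. Each gives up $0.15$ in one objective to gain $0.01$ in its bottleneck objective.

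> **Problem Statement: Finite Preference Selection**
>
> A set $W$ is **$\epsilon$-accurate at $\gamma$** if, for every MOMDP with $d$ objectives and discount factor $\gamma$, and for all $n,s,a,\pi$, some $w\in W$ satisfies
> $$Q^\pi(s,a)\preceq Q_n(s,a,w)+\epsilon\mathbf 1 .$$
> For $\epsilon\in(0,1]$, determine the least size $N(\epsilon,\gamma)$ of such a set. Determine also the least size $N_{\rm Ch}(\epsilon,\gamma)$ when only Chebyshev preferences are allowed.

## 4 Smooth Chebyshev Scalarization

The Chebyshev score has a corner along its ray, so missing the right direction by $\delta$ costs order $\delta$. We round off this corner.

**Definition 4.1 (Smooth Chebyshev Preferences).** For a temperature $\mu>0$, define the soft minimum
$$F(y)=-\mu\ln\Big(\frac1d\sum_{i=1}^de^{-y_i/\mu}\Big).$$
For $\delta\in(0,1]$, let $Z=\{z\in\delta\mathbb Z^d\cap[-1,1]^d:z_d=0\}$. The set $W_{\mu,\delta}$ contains one preference for each scalarization $x\mapsto F(x-z)$, $z\in Z$. Its size is at most $(1+2/\delta)^k$.

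To measure how well a vector $x$ covers a target $p$, we use the soft minimum at *twice* the temperature, $G(y)=2F(y/2)$. This function is concave and increasing, $G(0)=0$, and
$$y\succeq\big(G(y)-2\mu\ln d\big)\mathbf 1\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$
Its grid approximation and the approximation error are
$$\Psi(x,p)=\max_{z\in Z}\big[F(x-z)+F(z-p)\big],\qquad\rho(x,p)=G(x-p)-\Psi(x,p).$$

**Geometric Intuition.** Concavity gives $F(x-z)+F(z-p)\le G(x-p)$, with equality when $z$ is the midpoint of $x$ and $p$. Hence any vector that beats $x$ under the midpoint's preference covers $p$ at least as well as $x$ does. The left side has a smooth maximum in $z$, so missing the midpoint by $\delta$ costs only order $\delta^2$. This replaces the Principle of Aligned Dominance of Joshi et al. (2026).

**Lemma 4.2 (Principle of Midpoint Alignment).** *The following hold for $x,p\in[0,1]^d$.*

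1. ***Second-order error:*** $0\le\rho(x,p)\le\delta^2/\mu$.
2. ***Preservation:*** *If $x$ belongs to a finite set $X\subset[0,1]^d$, then some $w\in W_{\mu,\delta}$ satisfies $\Psi(\operatorname{top}_wX,p)\ge\Psi(x,p)$. Consequently,*
$$G(\operatorname{top}_wX-p)\ge G(x-p)-\delta^2/\mu.\tag{2}$$
3. ***Small slope:*** *$\rho$ is $(3\delta/\mu)$-Lipschitz on $[0,1]^{2d}$ in the sup norm.*

*Proof Sketch.* Part 1 is a Taylor expansion around the midpoint. For Part 2, use the reference point that attains $\Psi(x,p)$. Part 3 holds because a nonnegative function of bounded curvature has a small slope wherever its value is small. See Appendix A. ∎

## 5 Bellman Update and Coverage

**Main Idea:** We track $G(x-p)$, where $p$ is a policy value and $x$ is an entry. By concavity, averaging over successor states introduces no new loss, and discounting shrinks the old loss. Each backup therefore costs only the second-order term in (2). The smoothing bias in (1) is paid once, at the end.

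**Theorem 5.1 (Square-Root Dependence on the Horizon).** *The set $W_{\mu,\delta}$ is $(2\mu\ln d+H\delta^2/\mu)$-accurate at $\gamma$. In particular,*
$$N(\epsilon,\gamma)\le\big(1+6\sqrt{H\ln d}/\epsilon\big)^{d-1}.$$

*Proof Sketch.* By induction, every policy value $p$ has an entry $x$ with $G(x-p)\ge-H\delta^2/\mu$. Apply (1) and balance the two terms. See Appendix B.1. ∎

Under a long horizon, a single reward moves the vectors by much less than the grid spacing. A backup then costs less than (2) allows, and the horizon can be removed from the bound.

**Theorem 5.2 (Horizon-Free Coverage).** *For every $\epsilon\in(0,1]$, there is one set of*
$$O\Big(\big(\epsilon^{-2}\log(2/\epsilon)\big)^{d-1}\Big)$$
*smooth Chebyshev and linear preferences that is $\epsilon$-accurate at every $\gamma$.*

*Proof Sketch.* We track $\Psi$, which selection preserves. By the slope bound, a step whose most likely successor has probability $q$ costs $O((1-\gamma q)\delta/\mu)$. Over histories of discounted probability at least $\theta$, the weighted sum of these costs is $O((\delta/\mu)\log(1/\theta))$. The remaining histories are individually light. Distributing them among the entries of the linear preferences reproduces their combined value. See Appendix B.2. ∎

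For comparison, the usual first-order argument gives the following bound (Appendix B.3).

**Proposition 5.3.** $N_{\rm Ch}(\epsilon,\gamma)\le d\,(2+H/\epsilon)^{d-1}$.

## 6 Lower Bounds on the Number of Preferences

**Main Idea:** We hide a good policy at the end of a long chain. Along the chain we offer *decoys*, exits whose values beat the good vector under every preference. Once that vector has been discarded, we displace the decoys with worse ones, and we repeat. Between these rounds, the rewards move the stored vectors to positions where few of them are protected by any preference.

**Theorem 6.1 (Lower Bounds).** *There is $\epsilon_0>0$, depending only on $d$, such that the following hold. Let $\epsilon\le\epsilon_0$ and $H'=\min\{H,1/\epsilon\}$.*

1. ***Arbitrary preferences:*** $N(\epsilon,\gamma)\ge c\,(\sqrt{H'}/\epsilon)^{d-1}$.
2. ***Chebyshev preferences:*** $N_{\rm Ch}(\epsilon,\gamma)\ge c\,(H'/\epsilon)^{d-1}$.
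3. ***Failure at long horizons:*** *For every finite set $W$ of Chebyshev preferences, there is $\gamma_W<1$ such that $W$ is not $\epsilon_0$-accurate at any $\gamma\ge\gamma_W$.*

*The counterexamples have deterministic transitions and are acyclic apart from one absorbing state. On each of them, coverage fails for all sufficiently large $n$.*

*Proof Sketch.* The chain has order $H'$ rounds. A vector at distance more than $\delta$ from all Chebyshev rays is beaten by decoys whose coordinate sum is lower by order $\delta$. This yields Parts 2 and 3.

For Part 1, we place the decoys on a lattice of spacing $\delta$ in a tangent plane of a concave potential. Any total order selects just one of these lattice points, so a randomly positioned vector is unlikely to be selected. The potential has curvature of order $1/\epsilon$, so each replacement lowers it by order $\delta^2/\epsilon$. Accuracy then forces $H'\delta^2/\epsilon=O(\epsilon)$. See Appendix C. ∎

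Theorem 5.1, Proposition 5.3 and Theorem 6.1 together give the exact orders.

**Corollary 6.2.** *For $\epsilon\le\min\{\epsilon_0,1/H\}$,*
$$N(\epsilon,\gamma)=\Theta\big((\sqrt H/\epsilon)^{d-1}\big),\qquad N_{\rm Ch}(\epsilon,\gamma)=\Theta\big((H/\epsilon)^{d-1}\big).$$

**Discussion of Corollary 6.2:** In terms of the unnormalized error $\Delta=H\epsilon$, the two orders are $(H^{3/2}/\Delta)^{d-1}$ and $(H^2/\Delta)^{d-1}$. A uniform grid of smooth preferences is thus optimal, while the best Chebyshev set is larger by a factor of order $H^{(d-1)/2}$. Running more iterations does not compensate for having too few preferences.

## 7 Obtaining Pareto-optimal Policies

Following Joshi et al. (2026), we turn an entry $x=Q_n(s,a,w)$ into a policy $\pi_x$ by replaying its backups. The policy takes $a$, observes $s'$, and continues from the entry $Q_{n-1}(s',a_{s'},w_{s'})$ used in the selected candidate. After $n$ steps it acts arbitrarily. It needs to remember only the index of the current entry and the number of remaining steps.

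**Theorem 7.1 (Coverage and Parsimony).** *Let $W$ be $\epsilon$-accurate at $\gamma$, and let $\epsilon'=\epsilon+\gamma^n$. Let $X$ consist of the $\preceq$-maximal vectors among all entries of $Q_n$ at $s_0$. For every policy $\pi$:*

1. ***Coverage:*** *Some $x\in X$ satisfies $V^\pi(s_0)\preceq V^{\pi_x}(s_0)+\epsilon'\mathbf 1$.*
2. ***Parsimony:*** *No $x\in X$ satisfies $V^\pi(s_0)\succ V^{\pi_x}(s_0)+\epsilon'\mathbf 1$.*

*Proof.* An entry and its policy collect the same first $n$ rewards. The entry then uses the tail value $\mathbf 1$, so $x-\gamma^n\mathbf 1\preceq V^{\pi_x}(s_0)\preceq x$. Accuracy gives $x'\in X$ with $V^\pi(s_0)\preceq x'+\epsilon\mathbf 1$, which proves Part 1. A violation of Part 2 would give $x'\succ x$, contradicting maximality. ∎

**Cost of a Backup.** With stochastic transitions there can be exponentially many candidates. They need not be enumerated. First reduce the entries at each successor to their tops. Then average the successors pairwise along a balanced binary tree, using conditional probabilities and keeping only the tops after each merge. The proof of Theorem 5.1 now applies (2) on at most $D=1+\lceil\log_2|S|\rceil$ levels per backup. Its conclusion therefore holds with $DH$ in place of $H$, and an update takes $O(|S|^2|A||W|^3)$ comparisons.

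## 8 Conclusion

We determined the order of the number of preferences needed to cover the deterministic Pareto frontier for small errors $\epsilon\le1/H$. Smooth Chebyshev scalarization attains this order, and ordinary Chebyshev scalarization does not. Together with linear preferences, smoothing also gives a guarantee that is uniform in the discount factor.

Two questions remain open. For $\epsilon\gg1/H$ our bounds do not match, and the optimal horizon-free exponent lies between $\frac32(d-1)$ and $2(d-1)$. Also, our lower bounds concern preferences fixed before the MOMDP is seen, so pruning rules that adapt to the candidates might do better.

## A Principle of Midpoint Alignment

The definition of $F$ gives $F(y+t\mathbf 1)=F(y)+t$ and $F(y)\le\min_iy_i+\mu\ln d$. The latter implies (1). The second derivative of $F$ in a direction $u$ is $-1/\mu$ times the variance of $u_i$ under probabilities proportional to $e^{-y_i/\mu}$. Hence
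$$-\|u\|_\infty^2/\mu\le u^\top\nabla^2F(y)\,u\le0.\tag{3}$$

*Proof of Lemma 4.2.* Let $\rho_z(x,p)=G(x-p)-F(x-z)-F(z-p)$, so that $\rho=\min_{z\in Z}\rho_z$. By concavity, $\rho_z\ge0$ on all of $\mathbb R^{2d}$.

**1. Second-order error.** Subtract the last coordinate of $(x+p)/2$ from all of its coordinates, and round toward zero to multiples of $\delta$. This writes $(x+p)/2=z+t\mathbf 1+u$ with $z\in Z$ and $\|u\|_\infty\le\delta$. With $y=(x-p)/2$, inequality (3) gives
$$\rho_z(x,p)=2F(y)-F(y+u)-F(y-u)\le\delta^2/\mu .$$

**2. Preservation.** Let $z$ attain $\Psi(x,p)$, and let $x'$ be the top of $X$ under the preference of $z$. Then
$$\Psi(x',p)\ge F(x'-z)+F(z-p)\ge F(x-z)+F(z-p)=\Psi(x,p).$$
Together with Part 1, this gives (2).

**3. Small slope.** We use the argument of Glaeser (1963). Take $\omega$ and $\omega'=\omega+r u$ in $[0,1]^{2d}$, with $\|u\|_\infty=1$ and $r\ge0$. Let $z$ attain $\rho(\omega)$, and put $f(t)=\rho_z(\omega+tu)$. By (3), $f''\le2/\mu$, so
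$$0\le f(t)\le f(0)+tf'(0)+t^2/\mu\qquad\text{for all }t\in\mathbb R.$$
It follows that $f'(0)^2\le4f(0)/\mu\le4\delta^2/\mu^2$. If $r\le\delta$, then $\rho(\omega')-\rho(\omega)\le f(r)-f(0)\le3\delta r/\mu$. If $r>\delta$, Part 1 gives $\rho(\omega')-\rho(\omega)\le\delta r/\mu$. Exchanging $\omega$ and $\omega'$ finishes the proof. ∎

## B Coverage Proofs

### B.1 Proof of Theorem 5.1

Let $e=H\delta^2/\mu$. We claim that for all $n,s,a,\pi$, some entry $x$ of $Q_n$ at $(s,a)$ satisfies $G(x-Q^\pi(s,a))\ge-e$.

**Base Case.** For $n=0$, we have $x=\mathbf 1\succeq Q^\pi(s,a)$, so the left side is nonnegative.

**Induction Step.** Let the successors of $(s,a)$ have probabilities $q_i$, and let $p_i$ be the continuation value of $\pi$ at successor $i$. Then $Q^\pi(s,a)=hR(s,a)+\gamma\bar p$, where $\bar p=\sum_iq_ip_i$.

By induction, successor $i$ has an entry $x_i$ of $Q_n$ with $G(x_i-p_i)\ge-e$. The vector $\bar x=\sum_iq_ix_i$ is a candidate, and concavity gives $G(\bar x-\bar p)\ge-e$. By (2), some preference selects a candidate $x'$ with $G(x'-\bar p)\ge-e-he$. The resulting entry $x=hR(s,a)+\gamma x'$ satisfies
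$$G(x-Q^\pi(s,a))=G(\gamma(x'-\bar p))\ge\gamma G(x'-\bar p)\ge-(1-h)(1+h)e\ge-e .$$
The first inequality uses concavity and $G(0)=0$.

The accuracy bound now follows from (1). For the size bound, take $\mu=\epsilon/(4\ln d)$ and $\delta=\epsilon/\sqrt{8H\ln d}$. ∎

### B.2 Proof of Theorem 5.2

Set
$$\theta=\frac{\epsilon^2}{16d},\qquad J=1+\ln\frac1\theta,\qquad\mu=\frac{\epsilon}{8\ln d},\qquad\delta=\frac{\epsilon\mu}{28J},\qquad L=\frac{3\delta}\mu .$$
Let $W$ consist of $W_{\mu,\delta}$ and the linear preferences whose weights form an $\epsilon/4$-net of the probability simplex in $\ell_1$. Such a net needs only $O(\epsilon^{-k})$ points, so $W$ has the stated size. Fix $s,a,\pi$ and $n\ge1$. The case $n=0$ is immediate.

**Step 1: Mixtures of entries cover every policy.** For a weight $\nu$ in the net, its linear preference carries out scalar value iteration over the candidates. Induction on $j$ therefore gives $\max_w\nu\cdot Q_j(s',a',w)\ge\nu\cdot Q^{\pi'}(s',a')$ for all $j,s',a',\pi'$. For an arbitrary $\nu$ in the simplex, the same inequality holds with error $\epsilon/4$. By the minimax theorem, some probability distribution on the entries of $Q_j$ at $(s',a')$ has mean $\succeq Q^{\pi'}(s',a')-\frac\epsilon4\mathbf 1$.

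**Step 2: Replacing the light histories.** Consider the tree of positive-probability histories of $\pi$, each ending in a state-action pair, with root $o=(s,a)$. A node $v$ at depth $t$ has *mass* $m_v=\gamma^t\Pr(v)$. Call $v$ *internal* if $t<n$ and $m_v\ge\theta$. Keep only the internal nodes and their children. The masses of the resulting leaves sum to at most $1$.

Independently at each leaf $\ell$, of depth $t$, draw an entry $p_\ell$ of $Q_{n-t}$ at its last pair. Use the distribution that Step 1 provides for the continuation of $\pi$. At an internal node $v$, with reward $R_v$ and children $i$ of conditional probabilities $q_i$, define
$$p_v=hR_v+\gamma\sum_iq_ip_i\in[0,1]^d.$$
Then $\mathbb E\,p_o\succeq Q^\pi(s,a)-\frac\epsilon4\mathbf 1$. A leaf at depth $n$ has the constant entry $\mathbf 1$, and every other leaf has mass below $\theta$. Therefore
$$\mathbb E\|p_o-\mathbb Ep_o\|_2^2\le d\sum_{\ell:\,m_\ell<\theta}m_\ell^2\le d\theta=\epsilon^2/16 .$$
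Fix an outcome with $p_o\succeq Q^\pi(s,a)-\frac\epsilon2\mathbf 1$.

**Step 3: The cost of one backup.** Working upward, we assign to each node $v$ of depth $t$ an entry $x_v$ of $Q_{n-t}$ at its last pair. Write $\omega_v=(x_v,p_v)$ and $e_v=-\Psi(\omega_v)$. At a leaf take $x_\ell=p_\ell$, so that $e_\ell\le\delta^2/\mu$.

At an internal node $v$, let $q_*=\max_iq_i$ and $\bar\omega=(\bar x,\bar p)=\sum_iq_i\omega_i$. Since $\|\omega_i-\bar\omega\|_\infty\le1-q_i$,
$$\sum_iq_i\|\omega_i-\bar\omega\|_\infty\le1-q_*^2\le2(1-q_*).$$
Recall that $\Psi(x,p)=G(x-p)-\rho(x,p)$. Concavity of $G$ and Part 3 of Lemma 4.2 give
$$\Psi(\bar\omega)\ge\sum_iq_i\Psi(\omega_i)-2L(1-q_*).$$
By Part 2 of the lemma, some preference selects a candidate $x'$ such that $\omega'=(x',\bar p)$ satisfies $\Psi(\omega')\ge\Psi(\bar\omega)$. Take $x_v=hR_v+\gamma x'$. Then $\|\omega_v-\omega'\|_\infty\le h$, so
$$\Psi(\omega_v)\ge\gamma G(x'-\bar p)-\rho(\omega')-Lh=\gamma\Psi(\omega')-h\rho(\omega')-Lh\ge\gamma\Psi(\omega')-2Lh .$$
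The last step uses $\rho\le\delta^2/\mu\le L$. With $\kappa_v=\gamma q_*$, these inequalities combine to
$$e_v\le\gamma\sum_iq_ie_i+2L(1-\kappa_v).\tag{4}$$

**Step 4: Summing the costs.** For internal $v$, let $\Sigma_v$ be the sum of $m_u(1-\kappa_u)$ over the internal nodes $u$ of its subtree, including $v$. We show by induction that
$$\Sigma_v\le m_v\big(1+\ln(m_v/\theta)\big).$$
This is clear if $v$ has no internal child. Otherwise $\kappa_vm_v\ge\theta$. The children have masses at most $\kappa_vm_v$ each and at most $m_v$ in total, so
$$\Sigma_v\le m_v(1-\kappa_v)+m_v\big(1+\ln(\kappa_vm_v/\theta)\big).$$
The claim follows from $\ln\kappa_v\le\kappa_v-1$. In particular, $\Sigma_o\le J$.

Unrolling (4) gives $e_o\le\delta^2/\mu+2LJ\le7\delta J/\mu=\epsilon/4$. Since $G(x_o-p_o)\ge-e_o$, inequality (1) yields
$$x_o\succeq p_o-\tfrac\epsilon2\mathbf 1\succeq Q^\pi(s,a)-\epsilon\mathbf 1 .\qquad∎$$

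### B.3 Proof of Proposition 5.3

Let $\delta=1/\lceil H/\epsilon\rceil$, and use the directions $\nu\in\delta\mathbb Z^d\cap[0,1]^d$ with $\|\nu\|_\infty=1$. There are at most $d(1+1/\delta)^k$ of them.

Given a nonzero candidate $x$, round $x/\|x\|_\infty$ down to such a direction $\nu$. Then $O_\nu(x)\ge\|x\|_\infty$, so the candidate selected by $\nu$ dominates $\|x\|_\infty\nu\succeq x-\delta\mathbf 1$. The zero candidate is dominated by any selection. An error of $\epsilon$ before a backup thus becomes at most $\gamma(\epsilon+\delta)\le\epsilon$ after it, and induction finishes the proof. ∎

## C Lower Bound Proofs

Throughout this appendix, $\epsilon\le1/(64d)$. For an integer $m\ge1$, chosen later so that $\sigma\le\frac12$, put
$$\beta=\gamma^m,\qquad\sigma=1-\beta,\qquad T=\lfloor1/(2\sigma)\rfloor .$$
Then $T\ge1/(4\sigma)$ and $\beta^T\ge\frac12$. The letter $B$ denotes an axis-parallel cube of side $\sigma/3$ inside $[\frac13,\frac23]^d$.

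We describe stored vectors by their rescaled offsets from a target. An offset $\xi\in\mathbb R^d$ is *live* if $\xi\succeq-2\epsilon\mathbf 1$. A *potential* is a function $\Gamma:\mathbb R^d\to\mathbb R$ such that
$$\Gamma(0)=0,\qquad\Gamma(\xi)\ge\tfrac12\|\xi\|_2-4d\epsilon\quad\text{for all live }\xi .$$
Live offsets satisfy $\mathbf 1\cdot\xi\ge\|\xi\|_1-4d\epsilon$. Hence both of the following are potentials:
$$\Gamma_1(\xi)=\mathbf 1\cdot\xi-\tfrac12\Big(\sqrt{\epsilon^2+\|\xi\|_2^2}-\epsilon\Big),\qquad\Gamma_2(\xi)=\mathbf 1\cdot\xi .$$

Given a potential, let $\Omega$ be the set of live offsets with $\Gamma\le0$, and define the *weight*
$$\phi(\xi)=\exp\big(T\,\Gamma(\xi)/(8d\epsilon)\big).$$
Every live offset has weight at least $e^{-T/2}>2^{-T}$. Every $\xi\in\Omega$ has $\|\xi\|_2\le8d\epsilon$, so $B+\lambda\xi\subset[\frac15,\frac45]^d$ for $\lambda\in[0,1]$.

### C.1 The Chain of Decoys

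**Lemma C.1.** *Fix $W$, $B$ and a potential. Suppose that for every $\xi\in\Omega$ and $\lambda\in[\frac12,1]$, the following holds for all $p\in B$ outside a Borel set of volume at most $\frac14\operatorname{vol}B$. With $x=p+\lambda\xi$, there is a finite set $U\subset\mathbb R^d$ such that:*

*(a) $x+\lambda U\subset(0,1]^d$, and every $w\in W$ ranks some point of $x+\lambda U$ strictly above $x$;*

*(b) the live offsets in $\xi+U$ have total weight at most $\phi(\xi)/4$.*

*Then $W$ is not $\epsilon$-accurate at $\gamma$, and there is a counterexample of the form stated in Theorem 6.1.*

*Proof.* **1. Exits.** Create an absorbing state with reward $\mathbf 1$. Its entries always equal $\mathbf 1$. Given $y\in(0,1]^d$, choose $j\ge1$ with $\gamma^j\le\min_iy_i$. An *exit of value $y$* is an action that starts a forced path of $j$ steps to the absorbing state, with reward $(y-\gamma^j\mathbf 1)/(1-\gamma^j)\in[0,1]^d$ at each step. For $n\ge j$, all entries of this action equal $y$.

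**2. The chain.** We will choose targets $p_0,\dots,p_T\in B$ and finite decoy sets $D_0,\dots,D_{T-1}\subset(0,1]^d$, and we set $D_T=\emptyset$. Create states $v_0,\dots,v_T$. State $v_t$ has one exit for each value in $D_t$, and one further action, *go*.

At $v_0$, *go* is an exit of value $p_0$. For $t\ge1$, it starts a forced path of $m$ steps to $v_{t-1}$, with reward
$$r_t=p_{t-1}+(p_t-p_{t-1})/\sigma\in[0,1]^d$$
at each step. This path maps a continuation value $y$ to $\sigma r_t+\beta y=p_t+\beta(y-p_{t-1})$. Always playing *go* therefore has value $p_t$ at $v_t$. Take $v_T$ as the initial state, and duplicate actions so that all states have the same action set.

Apart from the absorbing state the MOMDP is acyclic, so $Q_n$ is eventually constant. Let $X_t$ be the eventual set of entries at $v_t$, over all actions. Define
$$\Xi_0=\{0\},\qquad\Xi_{t+1}=\{(\operatorname{top}_wX_t-p_t)/\beta^t:w\in W\}.$$
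The backup that enters $v_{t-1}$ keeps only the tops of $X_{t-1}$, and the other backups on the forced path select among their images. Hence the entries at $(v_t,\textit{go})$ lie in $p_t+\beta^t\Xi_t$, and
$$D_t\subseteq X_t\subseteq D_t\cup(p_t+\beta^t\Xi_t).\tag{5}$$
The set $\Xi_t$ depends only on targets and decoys with index below $t$.

**3. Halving the weight.** We choose targets and decoys so that the live offsets in $\Xi_t$ have total weight $\Phi_t\le2^{-t}$. This holds for $t=0$. Suppose it holds for some $t<T$. Each live offset in $\Xi_t$ then has weight at most $1$, so it lies in $\Omega$.

Apply the hypothesis with $\lambda=\beta^t$. Averaging over $B$ gives a point $p_t$ such that the live offsets for which $p_t$ is exceptional have total weight at most $\Phi_t/4$. For every other live $\xi\in\Xi_t$, put the corresponding points $p_t+\lambda(\xi+U)$ into $D_t$.

By (a), no preference selects $p_t+\lambda\xi$ for such a $\xi$. By (5), every live offset in $\Xi_{t+1}$ is thus either exceptional or the offset of a decoy. By (b), $\Phi_{t+1}\le\Phi_t/4+\Phi_t/4\le2^{-t-1}$.

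**4. Conclusion.** Choose $p_T\in B$ arbitrarily. Every live offset weighs more than $2^{-T}$, so $\Xi_T$ contains none. Since $\beta^T\ge\frac12$, every entry at $(v_T,\textit{go})$ is more than $\epsilon$ below the achievable value $p_T$ in some coordinate. ∎

### C.2 Finding a Cube with Few Relevant Preferences

**Lemma C.2.** *Let $m\ge1$ be least such that $\sigma\ge16d\epsilon$. Then $\sigma\le\frac12$ and $T\ge cH'$. Moreover, for every $W$ there are a cube $B$ and a subset $W'\subseteq W$ with $|W'|\le C\sigma^k|W|$ that have the following property. For all $p\in B$, $\xi\in\Omega$, $\lambda\in[\frac12,1]$ and $w\in W\setminus W'$, some $y\in(0,1]^d$ is ranked strictly above $p+\lambda\xi$ by $w$, and $(y-p)/\lambda$ is not live.*

*Proof.* Increasing $m$ by one increases $\sigma$ by at most $h$. Hence $\sigma\le\max\{h,32d\epsilon\}$, which gives the first two claims.

Choose $M\ge c\sigma^{-k}$ centers $z_j\in[\frac5{12},\frac7{12}]^d$ with coordinate sum $d/2$ and pairwise sup-distances at least $3d\sigma$. For example, let the first $k$ coordinates range over $(\frac12+3d\sigma\mathbb Z)\cap[\frac12,\frac12+\frac1{12d}]$. The cubes $K_j=z_j+[-\frac23\sigma,\frac23\sigma]^d$ are disjoint and lie in $(0,1)^d$.

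Call $w$ *attached* to $j$ if it ranks some point of $K_j$ above all points of the other cubes. A total order is attached to at most one index. Choose $j$ with at most $|W|/M$ attached preferences, let $W'$ consist of these, and put $B=z_j+[-\frac\sigma6,\frac\sigma6]^d$.

Since $\|\xi\|_2\le8d\epsilon\le\sigma/2$, the point $p+\lambda\xi$ lies in $K_j$. A preference outside $W'$ therefore ranks some $y\in K_i$, $i\ne j$, above it. The vector $z_i-z_j$ has coordinate sum zero and sup norm at least $3d\sigma$, so one of its coordinates is at most $-3\sigma$. That coordinate of $(y-p)/\lambda$ is below $-2\sigma<-2\epsilon$. ∎

In Lemma C.1, each preference outside $W'$ can thus be handled by one extra element of $U$ that contributes no live weight. It suffices to verify (a) for $W'$.

### C.3 Proof of Theorem 6.1

**1. Arbitrary preferences.** Use $\Gamma=\Gamma_1$, and take $m$, $B$ and $W'$ from Lemma C.2. The function $\Gamma$ is concave, and its gradient lies in $[\frac12,\frac32]^d$. All eigenvalues of $-\nabla^2\Gamma(\xi)$ are at least $\frac12\epsilon^2(\epsilon^2+\|\xi\|_2^2)^{-3/2}$. On the ball of radius $8d\epsilon$ this is at least $2c_1/\epsilon$, for some $c_1=c_1(d)>0$.

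Fix $\xi\in\Omega$ and $\lambda\in[\frac12,1]$. Let $g=\nabla\Gamma(\xi)$ and $\delta=C_1\epsilon/\sqrt T$, with $C_1$ chosen below. Define
$$\Lambda=\{u\in\mathbb R^d:\ g\cdot u=0,\ u_1,\dots,u_k\in\delta\mathbb Z\},\qquad U=\{u\in\Lambda\setminus\{0\}:p+\lambda u\in B\}.$$
The set $U$ is finite, and $x+\lambda U\subset B+\lambda\xi\subset(0,1]^d$.

*Condition (b).* For $u\in\Lambda$, concavity gives $\Gamma(\xi+u)\le\Gamma(\xi)\le0$. If $\xi+u$ is live, it therefore belongs to $\Omega$. The segment from $\xi$ to $\xi+u$ then lies in the ball of radius $8d\epsilon$, so
$$\Gamma(\xi+u)\le\Gamma(\xi)-c_1\|u\|_2^2/\epsilon .$$
The live weight of $\xi+U$ is thus at most
$$\phi(\xi)\sum_{j\in\mathbb Z^k\setminus\{0\}}\exp\Big(-\frac{c_1C_1^2}{8d}\|j\|_2^2\Big).$$
Choose $C_1=C_1(d)$ so that the sum is at most $\frac14$.

*Condition (a).* Let $E_w$ be the Borel set of $p\in B$ for which $w$ ranks $x=p+\lambda\xi$ above all of $x+\lambda U$. Two distinct points $p,p'\in E_w$ cannot differ by an element of $\lambda\Lambda$. Otherwise $w$ would rank each of $p+\lambda\xi$ and $p'+\lambda\xi$ above the other.

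Replace the last coordinate of $p$ by $\tau=g\cdot p/g_d$. This change of variables preserves volume and maps $\lambda\Lambda$ to $\lambda\delta\mathbb Z^k\times\{0\}$. Each slice of $E_w$ at fixed $\tau$ meets each coset of $\lambda\delta\mathbb Z^k$ at most once, so its $k$-dimensional volume is at most $\delta^k$. On $B$, the variable $\tau$ ranges over an interval of length at most $d\sigma$. Hence $\operatorname{vol}E_w\le d\sigma\delta^k$, and
$$\frac{\operatorname{vol}\bigcup_{w\in W'}E_w}{\operatorname{vol}B}\le C\sigma^k|W|\cdot\frac{d\sigma\delta^k}{(\sigma/3)^d}=O(|W|\delta^k).\tag{6}$$
If $|W|\le c\delta^{-k}$ for a small enough $c$, this ratio is at most $\frac14$, and Lemma C.1 applies. An $\epsilon$-accurate set therefore has size $\Omega(\delta^{-k})=\Omega((\sqrt{H'}/\epsilon)^k)$.

**2. Chebyshev preferences.** Use $\Gamma=\Gamma_2$, and again take $m$, $B$ and $W'$ from Lemma C.2. With $\mathbf e_i$ denoting the standard basis vectors, put
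$$\delta=\frac{16d\ln(4d)\,\epsilon}{T},\qquad U=\Big\{\frac\delta{2d}\mathbf 1-\delta\mathbf e_i:\ 1\le i\le d\Big\}.$$
For $\epsilon_0$ small we have $\delta<\frac15$, so $x+\lambda U\subset(0,1]^d$. Each element of $U$ lowers $\Gamma$ by $\delta/2$, which multiplies the weight by $1/(4d)$. This proves (b).

Suppose $x$ is at sup-distance more than $\delta$ from the ray of a direction $\nu$, and let $\alpha=O_\nu(x)$. The vector $x-\alpha\nu$ is nonnegative, and some coordinate $i$ of it exceeds $\delta$. Thus $x-\lambda\delta\mathbf e_i\succeq\alpha\nu$. Adding $\frac{\lambda\delta}{2d}\mathbf 1$ gives a point of $x+\lambda U$ whose score is strictly larger than $\alpha$.

Condition (a) can therefore fail for this preference only when $p+\lambda\xi$ lies within sup-distance $\delta$ of its ray. Such points $p\in B$ lie in a cylinder of radius $\sqrt d\,\delta$ and length $\sqrt d\,\sigma/3$, whose volume is $O(\sigma\delta^k)$. The estimate (6) holds as before, up to a constant. An $\epsilon$-accurate set therefore has size $\Omega(\delta^{-k})=\Omega((H'/\epsilon)^k)$.

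**3. Failure at long horizons.** Take $\epsilon=\epsilon_0$ and $m=1$, so that $\sigma=h$, and center $B$ at $\frac12\mathbf 1$. Define $\Gamma$, $\delta$ and $U$ as in Part 2. Since $T\ge1/(4h)$, we have $\delta\le C\epsilon_0h$. The cylinder of a single ray occupies a fraction $O((\delta/h)^k)=O(\epsilon_0^k)$ of $B$. Fix $\epsilon_0=\epsilon_0(d)$ so small that this fraction is at most $\frac14$.

Distinct rays meet only at the origin. The finitely many rays of $W$ are therefore a positive distance apart within $[\frac1{10},\frac9{10}]^d$. For all sufficiently small $h$, each cube $B+\lambda\xi\subset[\frac15,\frac45]^d$ comes within distance $\delta$ of at most one of them. The hypothesis of Lemma C.1 then holds, so $W$ is not $\epsilon_0$-accurate. ∎
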